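# Decentralized Nonconvex Optimization Is Repeated Averaging, on Every Memoryless Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most decentralized training methods, including adaptive ones, attach an averaging routine to a centralized optimizer. We ask whether a joint design of optimization and communication could be faster. We allow every algorithm with stochastic gradient access and every memoryless communication medium: directed or random graphs, limited bandwidth, packet loss, and noisy analog channels. For a smooth nonconvex objective with heterogeneous data, we prove that the optimal time to reach an $\epsilon$-stationary point is $L\Delta/\epsilon^2$ times the optimal time to agree on one average. This holds up to logarithmic factors in time and a constant factor in accuracy, and only polylogarithmic dimension is needed. The proof extracts an averaging protocol from an arbitrary optimizer. When every local loss is smooth, we obtain a multiscale version that is tight up to logarithms and one broadcast per step. As an application, we determine the complexity of training over a Gaussian multiple-access channel.

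## 1 Introduction

Chen, Karimi, Zhao and Li (2021) showed that a direct decentralization of Adam can fail because the workers disagree about their learning rates. Their remedy is a general conversion that surrounds a centralized adaptive method with average consensus. Two questions remain. How much must decentralization cost? And is "optimizer plus averaging" the right architecture?

The second question is not obvious. An algorithm can take local steps, overlap iterations, reuse stale gradients, or code many gradients together. It need never compute an average. The sharp nonconvex lower bounds that we know of treat one network model at a time and restrict the form of the algorithm.

We answer both questions for all memoryless networks at once. Let $K=L\Delta/\epsilon^2$ be the iteration complexity of gradient descent, and let $\tau$ be the time the network needs to agree on one average. Our **contributions** are as follows.

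- We prove that the optimal training time is $\tilde\Theta(K\tau)$, up to a constant factor in accuracy, once $\epsilon$ is small relative to the heterogeneity (Theorems 1 and 2). The upper bound is a simple conversion that applies to any update rule. The main result is the converse, which holds against all algorithms.
- For smooth local losses and a range of heterogeneity extending down to nearly identical data, we give a multiscale version (Theorem 3). It leaves a gap of one broadcast per step, and we show that this term cannot be dropped.
- We derive explicit rates, tight up to logarithms, for over-the-air training (Theorem 4).

Section 2 reviews earlier work and defines the model. Section 3 states the results, and Section 4 concludes. The appendix contains the remaining proofs.

**Notations.** Norms are Euclidean or operator norms, and $[N]=\{1,\dots,N\}$. The letters $c,C$ denote positive universal constants that may change between lines. They never depend on the medium. A tilde hides logarithmic factors. For an integer $k\ge1$, $\nu(k)$ is the largest $j$ such that $2^j$ divides $k$.

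## 2 Decentralized Training and Average Consensus

### 2.1 Related Work

**Decentralized optimization.** Arjevani and Shamir (2015) and Scaman et al. (2017) proved lower bounds by placing consecutive links of a hard function at different workers. Nonconvex versions are known for fixed graphs (Lu and De Sa, 2021), directed graphs (Liang et al., 2023), and worst-case compressors (Huang et al., 2022). These bounds concern zero-respecting or linear-span methods.

The closest work is Tyurin (2026), who obtains min-cut rates on undirected graphs with bandwidths when the average loss is smooth. That lower bound covers zero-respecting methods that transmit coordinates chosen independently of the data. Removing these restrictions is stated there as an open direction.

**Optimization and estimation.** Tsitsiklis and Luo (1987) and Alistarh and Korhonen (2021) proved unrestricted bit lower bounds of the order of one high-precision average. Reductions from mean estimation to convex optimization are known under specific communication and privacy constraints (Acharya et al., 2021; Salgia et al., 2025), and over Gaussian channels (Jha et al., 2022). Our reduction does not depend on the medium, and it gains the full factor $K$.

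**Hard nonconvex functions.** Hiding a chain in random directions follows Carmon et al. (2020) and Arjevani et al. (2023). Bubeck and Mikulincer (2020) studied low dimension, where gradient descent was recently shown to be optimal for a single machine (arXiv:2612.39689; Ou, 2027). We need a different property: each link must carry an arbitrary averaging problem on a constant fraction of all coordinates.

### 2.2 Decentralized Optimization

There are $N\ge2$ workers and possibly some relays, which hold no data. The workers seek a stationary point of
$$f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d .$$

A **medium** consists of a map $W$ and a noise distribution. Round $t$ has three parts.

1. Worker $i$ makes $q_i\ge1$ oracle calls at adaptively chosen points.
2. Every node chooses a channel input from its alphabet, which may be continuous.
3. Every node receives its own component of $W(\text{inputs},\theta_t)$. The noise variables $\theta_t$ are i.i.d.

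Put $q=\sum_iq_i$. The model includes gossip on a fixed graph, directed links with capacities, parameter servers, delays (as chains of relays), independently redrawn graphs, and wireless interference.

An **algorithm** is any measurable rule by which each node acts on its own history. It may use shared and private coins and unlimited computation. It knows the medium and all parameters below.

**A1.** $\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$.

**A2.** Each $f_i$ is differentiable and $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $x$, where $\zeta>0$.

**A3.** A call by worker $i$ at $x$ returns a fresh sample $\hat\nabla f_i(x)$, whose law depends only on $(i,x)$. Its mean is $\nabla f_i(x)$, and $\mathbb E\|\hat\nabla f_i(x)-\nabla f_i(x)\|^2\le\sigma^2$.

Sections 3.3 and 3.4 also use the local smoothness assumed by Chen et al. (2021).

**A4.** Each $\nabla f_i$ is $L$-Lipschitz.

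Let $T^*$ be the least $T\ge1$ for which some $T$-round algorithm has the following guarantee. On every problem satisfying A1–A3, worker 1 outputs $x$ with $\|\nabla f(x)\|\le\epsilon$ with probability at least $1/2$. Define $T^*_{\rm loc}$ in the same way under A1–A4. Throughout, $K=L\Delta/\epsilon^2$ exceeds a sufficiently large constant.

### 2.3 Average Consensus

An **averaging instance** in $\mathbb R^m$ consists of distributions $D_1,\dots,D_N$ with means $v_i$. An oracle call of worker $i$ now returns a fresh sample from $D_i$. Write $\bar v=\frac1N\sum_iv_i$. The class $\mathcal D_m(R,h,\sigma)$ contains the instances with
$$\|\bar v\|\le R,\qquad \|v_i-\bar v\|\le h,\qquad \mathbb E_{\xi\sim D_i}\|\xi-v_i\|^2\le\sigma^2\quad\text{for all }i.$$

The **consensus time** $\tau(h,\sigma,\delta)$ is the least positive number of rounds in which some protocol achieves the following on every instance of $\mathcal D_d(2\delta,h,\sigma)$. With probability at least $1-K^{-2}$, all workers output the same vector, and it is within $\delta$ of $\bar v$.

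Thus $\tau$ is the time needed to halve the uncertainty about one average. Rescaling the samples shows that it is nonincreasing in $\delta$.

## 3 On the Equivalence of Optimization and Averaging

### 3.1 Converting a Centralized Method

Let $\mathcal A$ be any rule that computes the next iterate from past gradient estimates, such as Adam or AMSGrad. Algorithm 1 supplies it with common estimates. All copies of $\mathcal A$ therefore have identical learning rates, and no second moments are transmitted. Refining the previous estimate is a standard device in quantized gradient descent (Tsitsiklis and Luo, 1987).

> **Algorithm 1: Decentralized version of $\mathcal A$ (at each worker $i$)**
>
> **Input:** accuracy $\delta$. Set $x_0=0$, $g=0$, $R=\sqrt{2L\Delta}$.
>
> **For** $k=0,1,2,\dots$:
> 1. Round $R$ up to the form $2^j\delta$, with $j\ge0$ an integer.
> 2. While $R>\delta$: run consensus with accuracy $R/2$ on the samples $\hat\nabla f_i(x_k)-g$, add its output to $g$, and halve $R$.
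> 3. Set $g_k=g$, $\;x_{k+1}=\mathcal A(g_0,\dots,g_k)$, and $R=\delta+L\|x_{k+1}-x_k\|$.

**Theorem 1.** *Assume A1–A3. Until a consensus call fails, all workers in Algorithm 1 hold the same $x_k$ and $g_k$, and $\|g_k-\nabla f(x_k)\|\le\delta$. On every medium,*
$$T^*\le CK\,\tau(\zeta,\sigma,\epsilon/8).$$

*Proof.* Initially $\|\nabla f(0)\|\le\sqrt{2L\Delta}$, and every line preserves the bound $R$ on the distance from $g$ to the current gradient. This gives the first claim.

Take $\delta=\epsilon/8$. Stop when $\|g_k\|\le3\epsilon/4$, in which case $x_k$ is $\epsilon$-stationary. Otherwise set
$$x_{k+1}=x_k-\frac{\epsilon}{2L}\frac{g_k}{\|g_k\|}.\tag{1}$$
This decreases $f$ by at least $\frac{\epsilon}{2L}\cdot\frac{5\epsilon}{8}-\frac{\epsilon^2}{8L}=\frac{3\epsilon^2}{16L}$, so there are at most $6K$ steps. The first estimate uses $O(\log K)$ consensus calls, and each later one uses three. The total failure probability is $O(1/K)\le1/2$. ∎

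### 3.2 Optimality of the Conversion

A converse faces three difficulties. The algorithm might spread the cost of one average over many steps. It might progress using vectors only weakly correlated with the gradient. Finally, $\tau$ has no explicit formula on a general medium, so we must construct an averaging protocol from the optimizer itself.

**Theorem 2.** *There is a universal constant $C$ such that the following holds on every medium. Let $\Lambda=\log(qKT^*)$. If $\zeta\ge CN\epsilon$ and $d\ge C\Lambda^2$, then*
$$\frac{K\,\tau(\zeta,\sigma,C\epsilon)}{C\Lambda^2}\;\le\;T^*\;\le\;CK\,\tau(\zeta,\sigma,\epsilon/8).$$

In this regime, local steps, error feedback, pipelining, adaptive learning rates and coding across iterations gain at most logarithmic factors in time and a constant in accuracy over Algorithm 1, in the worst case. The number of oracle calls per round may be as large as $e^{c\sqrt d}$.

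The theorem also characterizes linear speedup. Take $q_i=1$. Up to the same factors, optimization runs in time $K\sigma^2/(N\epsilon^2)$ exactly when consensus runs in time $\sigma^2/(N\epsilon^2)$.

**Proof Sketch of Theorem 2.** The full proof is in Appendices A and B.

*Step 1: Chaining averages.* We build a smooth function with $\Theta(K)$ stages. Stage $k$ contains an arbitrary averaging instance. A query near its average reveals a short random key that opens stage $k+1$. All stages reuse the same coordinates. A smooth binary counter stores the progress, and every approximate stationary point requires the last key.

*Step 2: Extracting one stage.* With shared coins, the nodes simulate the optimizer without communication until stage $k$ opens. They then continue on the real medium with their real samples. If each of these protocols had a slow input, chaining the slow inputs would defeat the optimizer. So one protocol is fast on every input. Its queries form a list containing an approximate average.

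*Step 3: From a list to consensus.* We hide the real instance among dummy instances with known averages, and use them to select a good element of the list. The same list protocol then broadcasts the result, protected by a random tag.

### 3.3 Application to Smooth Local Losses

The local losses used for Theorem 2 have smoothness of order $L\zeta/\epsilon$. Under A4, local gradients change slowly, and averages with large spread are needed only occasionally. This leads to
$$\Psi(\delta)=\sup_{0<h\le\zeta}\frac{\tau(h,\sigma,\delta)}{1+h/\epsilon}.$$

We need two more quantities. In both, "first" means lowest index.

- The **estimation time** $\tau_m^\circ(h,\sigma,\delta)$ is the least positive number of rounds for the following task on $\mathcal D_m(50\delta,h,\sigma)$. Each worker answers or abstains. With probability at least $0.99$, some worker answers and the first answer is within $\delta$ of $\bar v$.
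- The **broadcast time** $B\ge1$ is the number of rounds needed for the following task. Some workers hold $d$-bit strings. With probability at least $0.9$, all workers learn the string of the first holder, or learn that there is none.

**Theorem 3.** *Let $0<\zeta\le K\epsilon/C$, $\Lambda=\log(qKT^*_{\rm loc})$, $d\ge C\Lambda^2$ and $m=\lfloor d/(C\Lambda)\rfloor$. On every medium,*
$$T^*_{\rm loc}\le CK\log^2K\cdot\Psi\Big(\frac{\epsilon}{C\log K}\Big),\tag{2}$$
$$T^*_{\rm loc}\ge\frac KC\,\sup_{0<h\le\zeta}\frac{\tau^\circ_m(h,\sigma,C\epsilon)-1}{1+h/\epsilon},\tag{3}$$
$$T^*_{\rm loc}+KB\ge\frac{K\,\Psi(C\epsilon)}{C\Lambda^3}.\tag{4}$$

The term $KB$ cannot be removed from (4). Consider a medium carrying one point-to-point message per round, with $\sigma=0$ and $N$ even. PAGE (Li et al., 2021) samples workers and gives $T^*_{\rm loc}=O(N+\sqrt NK)$.

For consensus, let half of the workers all hold $4\delta e$ or all hold $-4\delta e$, with $e$ a unit vector, and let the others hold zero. Each of the latter must receive a message in at least one of the two cases. Hence $\tau(2\delta,0,\delta)\ge N/4$, and $\Psi(C\epsilon)\ge cN$ when $\zeta\ge2C\epsilon$.

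### 3.4 Application to Over-the-Air Training

In the Gaussian multiple-access medium, worker $i$ sends $X_i\in[-1,1]$. Every worker receives $\sum_iX_i+Z$, where $Z\sim\mathcal N(0,\kappa^2)$. Gradient aggregation over such channels was studied by Amiri and Gündüz (2020).

**Theorem 4.** *Let $\sigma=0$, $\kappa\ge1$, $CN\epsilon\le\zeta\le K\epsilon/C$ and $d\ge C\log^2(qK\kappa)$. On this medium,*
$$T^*=\tilde\Theta\big(Kd\,\kappa^2\big),\qquad T^*_{\rm loc}=\tilde\Theta\big(Kd\,(1+\kappa^2/N)\big).$$

With smooth local losses, channel noise therefore starts to slow training at $\kappa\approx\sqrt N$, whatever the analog or digital code.

## 4 Conclusion

In the regime of Theorem 2, designing an optimal decentralized training method is equivalent, up to logarithmic factors, to designing an optimal averaging protocol. Bounds for either task transfer to the other on every memoryless medium.

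Under local smoothness we fall short of a complete characterization on media where broadcast is the bottleneck. Networks with memory or adversarial schedules are not covered. We also do not determine the exact logarithmic factors.

# Appendix

Appendix A builds the hard function and the reduction. Appendices B, C and D prove Theorems 2, 3 and 4.

## A Proof of Auxiliary Lemmas

### A.1 A function that chains averaging problems

Fix $\eta=10^{-4}$ and $\gamma=\eta^2$. The construction has parameters $n=2^p-1$, dimensions $m_0,m_1$, and numbers $H>0$, $s\ge0$. Its variable is
$$z=(x_0,\dots,x_{p-1},y),\qquad x_\ell\in\mathbb R^{m_0},\quad y\in\mathbb R^{m_1}.$$

**Stages.** Call $I\subseteq[N]$ *admissible* if $I=[N]$, or if $|I|=1$ and $H\ge N$. Stage $k\in[n]$ consists of

- an instance in $\mathcal D_{m_1}(1,H,s)$, with means $v_{k,i}$ and average $\bar v_k$;
- an admissible set $I_k$;
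- a unit vector $u_k\in\mathbb R^{m_0}$, called its *key*.

Put $w_{k,i}=N\mathbf 1[i\in I_k]/|I_k|$. These weights average to one, and $|w_{k,i}-1|\le H$.

**Cutoffs.** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\rho(x)=\sqrt{1+\|x\|^2},\qquad \phi(y)=\frac y{\|y\|}\int_0^{\|y\|}\psi(3-a)\,da,$$
$$\beta(y)=1-\psi\Big(\frac{\|y\|^2-\eta^2}{3\eta^2}\Big),\qquad \omega(t)=2\int_{-\infty}^t\psi(11+a)\psi(11-a)\,da.$$
We use the following properties.

- $\phi(y)=y$ for $\|y\|\le2$. Everywhere, $\|\phi\|\le3$ and its Jacobian has norm at most one.
- $\beta(y)=1$ for $\|y\|\le\eta$ and $\beta(y)=0$ for $\|y\|\ge2\eta$. Its gradient is a nonpositive multiple of $y$.
- $0\le\omega\le44$, $\omega'\ge0$, and $\omega'=2$ on $[-10,10]$.

The first two derivatives of all four maps are bounded independently of the dimension.

**The counter.** Arrange $1,\dots,n$ in a complete binary search tree, so that vertex $k$ has level $\nu(k)$. Attach leaves numbered $1,\dots,n+1$ from left to right. Leaf $k$ is the last leaf in the left subtree of vertex $k$, and leaf $k+1$ is the first in its right subtree.

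For $\ell=\nu(k)$, put $R_k=2^{\ell/2}$ and
$$t_k=\langle x_\ell,u_k\rangle-\tfrac45\rho(x_\ell),\qquad \pi_k=\psi(t_k/R_k-1),\qquad \chi_k=10\int_0^{t_k}\psi(a)\psi(2R_k+1-a)\,da.$$
Then $0\le\chi_k\le30R_k$. Its derivative in $t_k$ is nonnegative and equals $10$ on $[1,2R_k]$.

Say that $z$ *touches* key $k$ if $t_k(z)\ge0$. Otherwise $\pi_k$ and $\chi_k$ vanish near $z$.

Consider a random descent from the root that turns right at vertex $k$ with probability $\pi_k(z)$. Let $P_k(z)$ be the probability of visiting vertex $k$, and $G_k(z)$ the probability of ending at leaf $k$. For $k\ge2$, the product defining $G_k$ contains the factor $\pi_{k-1}$.

**The losses.** Let $E_1=0$ and $E_{k+1}=E_k+150R_k$. Put $S_{n+1,i}=0$ and, for $k\le n$,
$$S_{k,i}(z)=\langle\phi(y),v_{k,i}\rangle+w_{k,i}\,\beta(y-\bar v_k)\,\omega(\langle x_{\nu(k)},u_k\rangle).\tag{5}$$
Define
$$F_i(z)=\sum_\ell\rho(x_\ell)+\tfrac12\|y\|^2-\sum_{k=1}^nP_k\chi_k-\sum_{k=1}^{n+1}G_k\,(E_k+S_{k,i}).\tag{6}$$
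Let $F$ and $S_k$ be the averages over $i$. Note that $-3\le S_k\le47$.

At each call, the oracle of worker $i$ draws a fresh sample $\xi_{k,i}$ from every stage. It substitutes $\xi_{k,i}$ for $v_{k,i}$ in the first term of (5) and returns the gradient of (6). This is unbiased by linearity.

**Lemma A.1.** *There is a universal $C_0\ge1$ such that, for every choice of stages:*

1. *$\nabla F$ is $C_0$-Lipschitz and $F(0)-\inf F\le C_0n$.*
2. *$\nabla F_i-\nabla F$ is bounded by $C_0H$ and is $C_0H$-Lipschitz.*
3. *The oracle has variance at most $(C_0s)^2$.*

*Proof.* Let $\ell=\nu(k)$. We have $\|\nabla t_k\|\le2$ and $\|\nabla^2t_k\|\le1/\rho(x_\ell)$. Wherever a derivative of $\pi_k$ is nonzero, $\rho(x_\ell)\ge t_k\ge R_k$. Hence
$$\|\nabla\pi_k\|\le C2^{-\ell/2},\qquad\|\nabla^2\pi_k\|\le C2^{-\ell},\qquad\|\nabla\chi_k\|+\|\nabla^2\chi_k\|\le C.\tag{7}$$

The function $U=\sum P_k\chi_k+\sum G_kE_k$ is the root value of the recursion
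$$U_k=\chi_k+(1-\pi_k)U_k^-+\pi_kU_k^+.\tag{8}$$
Here $U_k^\pm$ are the values at the two children, and leaf $j$ has value $E_j$. The numbers $R_j$ in a subtree rooted at level $\ell$ sum to $\sum_{j\le\ell}2^{\ell-j}2^{j/2}\le C2^\ell$. Thus $|U_k^+-U_k^-|\le C2^\ell$ and $0\le U\le Cn$.

Fix a unit direction whose component in $x_\ell$ has norm $a_\ell$. Let $M'_\ell$ and $M''_\ell$ be the largest absolute first and second directional derivatives of $U_k$ at level $\ell$. Both are zero at the leaves. By (7) and (8),
$$M'_\ell\le M'_{\ell-1}+C2^{\ell/2}a_\ell,\qquad M''_\ell\le M''_{\ell-1}+Ca_\ell^2+C2^{-\ell/2}a_\ell M'_{\ell-1}.$$
Therefore
$$M''_{p-1}\le C\sum_{j\le\ell}2^{-(\ell-j)/2}a_ja_\ell\le C\sum_\ell a_\ell^2\le C,$$
so $\|\nabla^2U\|\le C$.

Next, start the descent at a vertex of level $\ell$. Sum the gradient norms of its leaf probabilities, and let $J'_\ell$ be the largest such sum. Define $J''_\ell$ likewise for Hessians. The product rule gives
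$$J'_\ell\le J'_{\ell-1}+C2^{-\ell/2},\qquad J''_\ell\le J''_{\ell-1}+C2^{-\ell}+C2^{-\ell/2}J'_{\ell-1}.$$
Consequently
$$\sum_k\big(G_k+\|\nabla G_k\|+\|\nabla^2G_k\|\big)\le C.\tag{9}$$

Each $S_k$ and its first two derivatives are bounded by $C$. For $S_{k,i}-S_k$ the bound is $CH$. With (9), this proves the first two claims; for the initial gap, note that the first two terms of (6) are minimized at zero.

The oracle error has norm at most $C\sum_k(G_k+\|\nabla G_k\|)\|\xi_{k,i}-v_{k,i}\|$. Minkowski's inequality and (9) give the third claim. ∎

**Lemma A.2.** *If $\|\nabla F(z)\|\le\eta$, then $z$ touches key $n$.*

*Proof.* We show by induction on $\ell=\nu(k)$ that if $P_k(z)=1$, then the descent surely ends at the rightmost leaf below $k$. Applied at the root, this gives $G_{n+1}=1$, and hence $\pi_n=1$.

Suppose $P_k(z)=1$, and hold the blocks $x_j$ with $j>\ell$ fixed. Up to a constant, the last two sums in the averaged (6) then equal the value $V_k$ of recursion (8) with leaf values $E_j+S_j$. The values at the children satisfy
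$$V_k^-\le E_k+47+30\sum_{j<\ell}2^{j/2}\le E_k+47+73R_k\le E_{k+1}-3\le V_k^+.$$
Leaf $k$ is the only leaf below vertex $k$ whose value depends on $x_\ell$. Differentiating gives
$$\nabla_{x_\ell}F=\Big(1+\frac45\mu\Big)\frac{x_\ell}{\rho(x_\ell)}-(\mu+\mu')u_k,\tag{10}$$
where
$$\mu=\frac{d\chi_k}{dt_k}+\frac{d\pi_k}{dt_k}(V_k^+-V_k^-)\ge0,\qquad \mu'=G_k\,\beta(y-\bar v_k)\,\omega'(\langle x_\ell,u_k\rangle)\ge0.$$
In particular,
$$\langle\nabla_{x_\ell}F,u_k\rangle\le1-\mu/5-\mu'.\tag{11}$$

*Case $t_k>2R_k$.* Then $\pi_k=1$. The claim follows from the induction hypothesis at the right child, or directly if that child is a leaf.

*Case $1\le t_k\le2R_k$.* Then $\mu\ge10$, and (11) contradicts $\|\nabla F\|\le\eta$.

*Case $t_k<1$.* Then $\pi_k=0$. The induction hypothesis at the left child gives $G_k=1$, which is immediate if that child is a leaf.

If $\|y\|>2$, the $\beta$ term vanishes near $y$ and $\|\nabla_yF\|\ge\|y\|-1>1$. So $\|y\|\le2$, and there $\nabla_yF=(1+a)(y-\bar v_k)$ for some $a\ge0$. Thus $\|y-\bar v_k\|\le\eta$ and $\beta(y-\bar v_k)=1$.

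If $|\langle x_\ell,u_k\rangle|\le10$, then $\mu'=2$, and (11) again gives a contradiction. Otherwise $\rho(x_\ell)>10$. The vector $x_\ell/\rho(x_\ell)$ then has squared norm above $0.99$. Since $t_k<1$, its inner product with $u_k$ is below $0.9$. Its distance from the ray $\mathbb R_+u_k$ is therefore at least $\sqrt{0.18}$. By (10), $\|\nabla F\|\ge\sqrt{0.18}$, a contradiction. ∎

### A.2 Extracting an averaging protocol

**Lemma A.3.** *Suppose that, for every choice of stages, a $T$-round algorithm outputs $z$ with $\|\nabla F(z)\|\le\eta$ with probability at least $1/2$. Put $Q=q(T+1)$, and assume*
$$n\ge10/\gamma,\qquad n^2Qe^{-m_0/4}\le\gamma/10.$$
*Then there is a protocol with $r=\lceil10T/(\gamma n)\rceil$ rounds in which the workers output lists of total length at most $Q$. For every instance in $\mathcal D_{m_1}(1,H,s)$ and every admissible $I$, with probability at least $1-\gamma$ some worker in $I$ lists a point within $2\eta$ of $\bar v$. The protocol does not depend on $I$.*

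*If $H\ge N$, then also $T\ge n-1$.*

We call this the *list protocol*.

*Proof.* Add a round $T+1$ in which worker 1 queries its output. Draw the keys independently and uniformly from the sphere. The instances and the sets $I_k$ will be deterministic.

**Truncated runs.** For $k\le n$, define an oracle $\mathcal O_k$ by setting $\pi_j=\chi_j\equiv0$ for all $j\ge k$, and $w_{k,i}=0$ for all $i$. Then $G_j\equiv0$ for $j>k$. Thus $\mathcal O_k$ uses only the stages before $k$ and the caller's own samples from stage $k$. Let $\mathcal O_{n+1}$ be the true oracle.

Let $\mathcal R_k$ be the run of the algorithm against $\mathcal O_k$. All runs use the same keys, coins, samples and channel noise.

A call *opens* stage $k$ if $k=1$ or it touches key $k-1$. It *solves* stage $k$ if, in addition, the caller is in $I_k$ and $\|y-\bar v_k\|\le2\eta$. In $\mathcal R_k$, let $a_k$ be the first round with a call that opens stage $k$, and let $e_k$ be the first round with a call that solves it. These are $\infty$ if no such call occurs. Define $a_{n+1}$ in the same way.

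Let $\mathcal G$ be the event that, for every $k\le n$, no call in $\mathcal R_k$ touches a key $j\ge k$. The run $\mathcal R_k$ is independent of those keys. Touching a key requires correlation at least $4/5$ with it, which has probability at most $e^{-m_0/4}$ by the spherical cap bound. A union bound gives $\Pr(\mathcal G^c)\le\gamma/10$.

The oracles $\mathcal O_k$ and $\mathcal O_{k+1}$ agree on any call that neither solves stage $k$ nor touches a key $j\ge k$. So on $\mathcal G$, the runs $\mathcal R_k$ and $\mathcal R_{k+1}$ coincide before round $e_k$, and
$$1=a_1\le e_1\le a_2\le\dots\le e_n\le a_{n+1}.\tag{12}$$
By Lemma A.2, success of the algorithm implies $a_{n+1}\le T+1$. Hence
$$\Pr(a_k<\infty)\ge0.4\quad\text{for every }k.\tag{13}$$

**The protocol for stage $k$.** Fix the instances and sets of the earlier stages. A call that does not open stage $k$ makes no use of its samples. The event $\{a_k=t\}$, and on that event all states at the start of round $t$, are therefore determined by the earlier keys, the coins, the samples of earlier stages, and $\theta_1,\dots,\theta_{t-1}$.

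Define a protocol $\Pi_k$ as follows.

1. Using shared coins, all nodes draw the earlier keys, all coins of the algorithm, all samples of earlier stages, and a simulated noise sequence, conditioned on $a_k<\infty$.
2. Each node computes its state at the start of round $a_k$. This needs no communication.
3. The nodes continue $\mathcal R_k$ for $r$ rounds on the real medium, idling if the run ends. They use their real samples as the samples of stage $k$.
4. Each worker lists the $y$-components of its queries in these rounds.

Each worker can evaluate $\mathcal O_k$, since this requires none of $\bar v_k$, $I_k$ or $u_k$. The stage-$k$ samples and $\theta_t,\theta_{t+1},\dots$ are independent of the variables determining $\{a_k=t\}$. So $\Pi_k$ has exactly the law of rounds $a_k,\dots,a_k+r-1$ of $\mathcal R_k$, conditioned on $a_k<\infty$. It succeeds for $I_k$ whenever $e_k<a_k+r$.

**One of these protocols works.** Suppose no list protocol exists. For $k=1,\dots,n$ in turn, choose an instance and an admissible $I_k$ on which $\Pi_k$ fails with probability above $\gamma$. If $\Pr(a_k<\infty)=0$, choose them arbitrarily. Later choices do not affect $\mathcal R_k$. By (13),
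$$\sum_{k=1}^n\Pr(a_k<\infty,\ e_k\ge a_k+r)\ge0.4\gamma n.$$
On $\mathcal G$, (12) shows that at most $T/r+1$ of these events occur. The sum is thus at most $T/r+1+\gamma n/10\le0.3\gamma n$, a contradiction.

**The last claim.** If $H\ge N$, let $I_k$ alternate between $\{1\}$ and $\{2\}$. On $\mathcal G$, a worker outside $I_k$ makes the same calls in $\mathcal R_{k+1}$ as in $\mathcal R_k$ through round $e_k$ inclusive. None of them touches key $k$, so $e_{k+1}\ge e_k+1$. With positive probability both $\mathcal G$ and success occur, and then $n\le e_n\le T+1$. ∎

### A.3 From a list to an estimate

The next proof uses the idea of testing on known coordinates from direct-product decoding (Impagliazzo et al., 2010).

**Lemma A.4.** *Suppose a list protocol with $r$ rounds exists, and $m_1=bm$ with $b\ge\eta^{-2}\log(Q/\gamma)$. Fix an admissible $I$. Then there is an $r$-round protocol for $\mathcal D_m(1/2,H/2,s/2)$ in which only workers in $I$ answer, all answers lie in the unit ball, and with probability at least $0.99$ the first answer exists and is within $0.01$ of $\bar v$.*

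*Proof.* Define the loss to be the squared error of the first answer, or $4$ if there is none. By Markov's inequality, it suffices to obtain expected loss at most $100\eta^2$ on every instance.

**A known prior.** Suppose the instance is drawn from a finitely supported prior on $\mathcal D_m(1,H,s)$. With shared coins, draw a uniform subset $A\subseteq[b]$ and a uniform $J\in[b]$, conditioned on $J\notin A$. Put the real instance in block $J$. Fill the other blocks with independent, publicly drawn instances from the prior.

Concatenate independent samples from the blocks and divide by $\sqrt b$. This gives an instance of $\mathcal D_{m_1}(1,H,s)$, on which we run the list protocol.

For a listed point $y$, let $\hat v_j$ be the projection of $\sqrt b\,y^{(j)}$ onto the unit ball. Let $\lambda_j\in[0,4]$ be its squared distance from the average of block $j$. The point *passes* if
$$\sum_{j\in A}\lambda_j\le4\eta^2b.$$
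Workers can check this because $J\notin A$. Each worker in $I$ answers with $\hat v_J$ for its first passing point, if it has one.

To bound the loss, drop the conditioning on $J\notin A$. That event has probability $1/2$, so restoring it at most doubles the expected loss. Now $A$, $J$, and the collection of block instances and lists are mutually independent.

With probability at least $1-\gamma$, some worker in $I$ lists a point with $\sum_j\lambda_j\le4\eta^2b$, and this point passes. For any fixed point,
$$\mathbb E_A\,e^{-\sum_{j\in A}\lambda_j/4}=\prod_j\frac{1+e^{-\lambda_j/4}}2\le e^{-\sum_j\lambda_j/16}.$$
So a point with $\sum_j\lambda_j>32\eta^2b$ passes with probability at most $e^{-\eta^2b}\le\gamma/Q$.

Except with probability $2\gamma$, the point behind the first answer therefore exists and has mean block loss at most $32\eta^2$. Its selection is independent of $J$. The expected loss of the actual protocol is at most $2(32\eta^2+8\gamma)=80\eta^2$.

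**All instances.** Round every sample to a fine lattice. Since $H>0$, a sufficiently fine lattice sends $\mathcal D_m(1/2,H/2,s/2)$ into $\mathcal D_m(1,H,s)$ and moves $\bar v$ by at most $\eta^2$. When $s=0$, the rounded samples remain deterministic.

The rounded distributions live on one lattice and have uniformly bounded second moments. The rounded instances are thus totally bounded, in total variation and in $\bar v$. A protocol uses at most $qr$ samples, and its loss is bounded. Hence there is a finite subfamily $\mathcal F$ such that each rounded instance has a representative in $\mathcal F$ with the same expected loss up to $\eta^2$, for every protocol.

Shared coins make the set of achievable loss vectors in $\mathbb R^{\mathcal F}$ convex. Every prior on $\mathcal F$ admits expected loss at most $80\eta^2$. By the minimax theorem, one protocol has expected loss at most $81\eta^2$ on every member of $\mathcal F$. Passing to all rounded instances adds $\eta^2$, and undoing the rounding adds at most $4\eta^2$. ∎

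To return to dimension $d$, we use a random rotation, as in Suresh et al. (2017).

**Lemma A.5.** *Take an instance in $\mathcal D_d(1/4,H/4,s/4)$, and let $b'=\lceil d/m\rceil$. Pad its samples with zeros to dimension $b'm$, apply a shared uniform rotation, multiply by $\sqrt{b'}$, and cut the result into $b'$ blocks. Except with probability $(2N+1)b'e^{-m/2}$, every block is an instance of $\mathcal D_m(1/2,H/2,s/2)$.*

*Proof.* Let $P$ be the random rank-$m$ projection of one block, and let $e$ be a unit vector. Multiplying $\|Pe\|^2$ by an independent $\chi^2_{b'm}$ variable gives a $\chi^2_m$ variable. Jensen's inequality yields $\mathbb E\exp(b'm\|Pe\|^2/4)\le2^{m/2}$.

By convexity, the same bound holds with $\operatorname{tr}(P\Sigma)/\operatorname{tr}\Sigma$ in place of $\|Pe\|^2$, for any nonzero $\Sigma\succeq0$. Thus
$$\Pr\big(b'\operatorname{tr}(P\Sigma)>4\operatorname{tr}\Sigma\big)\le2^{m/2}e^{-m}\le e^{-m/2}.$$
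Apply this to $\bar v\bar v^\top$, to each $(v_i-\bar v)(v_i-\bar v)^\top$, and to each covariance matrix. ∎

If every block average is estimated within $a$, undoing the transformation estimates $\bar v$ within $a$.

We also use the standard *majority selection* rule: from a sequence of points, choose the first that is within $2a$ of more than half of them. If more than half are within $a$ of a target, this point exists and is within $3a$ of the target.

## B Proof of Theorem 2

The upper bound is Theorem 1. We set up the lower bound so that it also serves for Theorem 3.

**Scaling.** Given $0<h\le\zeta$, put
$$H=\frac{\eta h}{C_0\epsilon},\qquad s=\frac{\eta\sigma}{C_0\epsilon}.$$
For Theorem 2, take $h=\zeta$, $\Gamma=1$ and $T=T^*$. For Theorem 3, take $\Gamma=1+H$ and $T=T^*_{\rm loc}$.

Let $n$ be the largest number of the form $2^p-1$ with $n\le\eta^2K/(C_0^2\Gamma)$. The hypotheses give $n\ge10/\gamma$ and $n\ge cK/\Gamma$. With $Q=q(T+1)$, set
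$$m_0=\lceil4\log(10n^2Q/\gamma)\rceil,\qquad b=\lceil\eta^{-2}\log(Q/\gamma)\rceil,\qquad m=\lfloor d/(2b)\rfloor,\qquad m_1=bm.$$
The numbers $p,m_0,b$ are $O(\Lambda)$. Since $d\ge C\Lambda^2$, we have
$$pm_0\le d/2,\qquad d/4\le m_1\le d/2,\qquad b'=\lceil d/m\rceil=O(\Lambda),$$
and the failure probability in Lemma A.5 is at most $K^{-3}$.

Regard $F_i$ as a function on $\mathbb R^d$ that ignores the spare coordinates. Define
$$f_i(x)=\frac{\alpha\epsilon}{\eta}F_i(x/\alpha),\qquad\alpha=\frac{C_0\Gamma\epsilon}{\eta L}.$$
By Lemma A.1, this problem satisfies A1–A3, and also A4 when $\Gamma=1+H$. Moreover, $\|\nabla f(x)\|\le\epsilon$ exactly when $\|\nabla F(x/\alpha)\|\le\eta$. Lemma A.3 gives a list protocol with
$$r\le1+C\Gamma T/K.\tag{14}$$

For Theorem 2, the hypothesis $\zeta\ge CN\epsilon$ gives $H\ge N$. All singletons are then admissible. Also $T\ge n-1$, so $r\le CT/K$. We now build a consensus protocol for $\mathcal D_d(1/4,H/4,s/4)$ with accuracy $1/8$.

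**Worker 1 learns the average.** Split the instance by Lemma A.5. On each block, run Lemma A.4 with $I=\{1\}$ independently $O(\Lambda)$ times. Treat an abstention as the zero vector, and apply majority selection. By Hoeffding's inequality, worker 1 obtains $\bar v$ within $0.03$, except with probability $2K^{-3}$. This takes $O(\Lambda^2r)$ rounds.

Worker 1 rounds its estimate to a $1/16$-net of the unit ball with at most $33^d$ points. The result is within $1/8$ of $\bar v$ and is described by six strings of $d$ bits.

**Worker 1 broadcasts.** The unit ball of $\mathbb R^{m_1}$ contains at least $(4\eta)^{-m_1}\ge4^d$ points at pairwise distances above $4\eta$. Label $4^d$ of these codewords by pairs of $d$-bit strings.

To send a string $a$, draw a fresh shared uniform function $\mathrm{tag}:\{0,1\}^d\to\{0,1\}^d$. Let $u$ be the codeword labelled $(a,\mathrm{tag}(a))$. Worker 1 uses the constant sample $Nu$, and the others use zero. This instance has average $u$, and it lies in $\mathcal D_{m_1}(1,H,s)$ because $H\ge N$.

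Run the list protocol independently $O(\Lambda)$ times. A worker accepts $a'$ if it lists a point within $2\eta$ of the codeword labelled $(a',\mathrm{tag}(a'))$. Every singleton is admissible, so all workers accept $a$, except with probability $K^{-3}$.

The lists depend on the tag function only through $\mathrm{tag}(a)$, and each listed point is near at most one codeword. So the probability that anyone accepts some $a'\ne a$ is $O(\Lambda Q2^{-d})\le K^{-3}$.

**Conclusion.** After six broadcasts, all workers hold the same vector within $1/8$ of $\bar v$. The failure probability is at most $14K^{-3}\le K^{-2}$. Multiplying all samples and outputs by $4C_0\epsilon/\eta$ gives
$$\tau\Big(\zeta,\sigma,\frac{C_0\epsilon}{2\eta}\Big)\le C\Lambda^2r\le\frac{C\Lambda^2T^*}{K}.\qquad∎$$

## C Proof of Theorem 3

**Proof of (3).** Fix $h$ and use the scaling of Appendix B. Lemma A.4 with $I=[N]$, rescaled by $2C_0\epsilon/\eta$, gives $\tau_m^\circ(h,\sigma,C\epsilon)\le r$. Now apply (14) and $\Gamma\le1+h/\epsilon$. Zero padding shows that $\tau^\circ_m$ is nondecreasing in $m$, so the bound holds for the value of $m$ in the theorem.

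**Proof of (4).** Split an instance of $\mathcal D_d(1/4,H/4,s/4)$ by Lemma A.5. On each block, run Lemma A.4 with $I=[N]$ independently $O(\Lambda)$ times.

After each run, the answering workers round their answers to a $0.01$-net of the unit ball. This needs at most $8m\le d$ bits. Deliver the first answer to everyone by $O(\Lambda)$ broadcasts and a majority vote, using zero if nobody answered.

Except with probability $K^{-2}$, all workers now hold identical sequences of estimates, and for each block more than half are within $0.02$ of its average. Majority selection gives a common estimate with error at most $0.06<1/8$. After rescaling,
$$\tau(h,\sigma,C\epsilon)\le C\Lambda^2(r+\Lambda B).$$
Multiply by $K/(1+h/\epsilon)$, use (14) and $B\ge1$, and take the supremum over $h$.

**Proof of (2).** We use the steps (1) and their stopping rule, with a dyadic estimator of the kind used in tree-based variance reduction (Asi et al., 2021). Put $\delta=\epsilon/(C\log K)$.

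Estimate $g_0$ as in Algorithm 1. For $1\le k\le6K$, let $k^-=k-2^{\nu(k)}$ and consider the samples
$$\tfrac12\big(\hat\nabla f_i(x_k)-\hat\nabla f_i(x_{k^-})\big).$$
Their variance is at most $\sigma^2$. By A2, A4 and the step length, their means differ from the average by at most $h_k=\min\{\zeta,2^{\nu(k)}\epsilon\}$. The average has norm at most $2K\epsilon$.

Estimate this average within $\delta$ using $O(\log K)$ halvings. Each takes at most $2\tau(h_k,\sigma,\delta)$ rounds, since a sample uses two oracle calls. Set $g_k$ equal to $g_{k^-}$ plus twice the estimate.

Each $g_k$ combines at most $\log_2(6K)+2$ estimates, so its error is at most $\epsilon/8$. The descent argument of Theorem 1 applies. There are $O(K\log K)$ consensus calls, so all succeed with probability at least $1/2$.

At most $6K/2^j$ indices have $\nu(k)=j$. The number of rounds is therefore at most
$$C\log K\Big(\tau(\zeta,\sigma,\delta)+\sum_{0\le j\le\log_2(6K)}\frac K{2^j}\,\tau\big(\min\{\zeta,2^j\epsilon\},\sigma,\delta\big)\Big).$$
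Each term in parentheses is at most $2K\Psi(\delta)$, using $\zeta\le K\epsilon$ for the first. ∎

## D Proof of Theorem 4

**Upper bounds.** Consider $\mathcal D_d(2\delta,h,0)$ with $h\le\zeta$, and write $u=1+h/\delta$. All workers hear the same signal, so they agree automatically in both protocols below.

*Analog protocol.* After a shared random rotation, all coordinates of all inputs are bounded by $M=\tilde O(u\delta/\sqrt d)$, except with probability $K^{-3}$. Transmit each coordinate divided by $M$ a total of $t$ times, and average the received values. The estimate of $\bar v$ has Gaussian error with variance $M^2\kappa^2/(N^2t)$ per coordinate. So $t=\tilde O(1+\kappa^2u^2/N^2)$ suffices.

*Digital protocol.* Quantize each coordinate to accuracy $\delta/\sqrt d$, using $\tilde O(1)$ bits. For each bit position, all workers simultaneously send their bits $\tilde O(\kappa^2)$ times. Averaging and rounding recovers the integer sum of the bits with high probability. This is a simple form of computation over the channel (Nazer and Gastpar, 2007).

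Together, the protocols give
$$\tau(h,0,\delta)=\tilde O\big(d\,(1+\kappa^2\min\{1,u/N\}^2)\big).$$
Theorem 1 yields the bound on $T^*$. Since $\min\{1,u/N\}^2\le u/N$, inequality (2) yields the bound on $T^*_{\rm loc}$; its proof used no dimension condition. These upper bounds also show that the dimension conditions of Theorems 2 and 3 hold.

**Lower bounds.** We use Fano's inequality in the following form. If $a$ is uniform in a ball of radius $R$ in $\mathbb R^m$, and an observation determines it within $\delta$ with probability at least $p$, then their mutual information is at least $pm\log(R/\delta)-\log2$.

Suppose only $j$ workers hold $a$. Condition on all coins and on all other data. The channel inputs of the other workers are then functions of past outputs. Each round therefore conveys at most $\frac12\log(1+j^2/\kappa^2)$ nats about $a$.

For $T^*$, give worker 1 the vector $Na$ and the others zero, with $a$ uniform in the ball of radius $2\delta$. Worker 2 must learn $a$ within $\delta$. Thus $\tau(2N\delta,0,\delta)\ge cd\kappa^2$, and Theorem 2 applies.

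For $T^*_{\rm loc}$, take two disjoint groups of $j\le N/2$ workers. Let $a,a'\in\mathbb R^m$ be independent and uniform in the ball of radius $25\delta$. Give $Na/j$ to each worker of the first group, $Na'/j$ to each of the second, and zero to the rest. The average is $a+a'$, and the instance lies in $\mathcal D_m(50\delta,50N\delta/j,0)$.

For one of the groups, say the first, the first answer is correct and comes from outside that group with probability at least $0.49$. On this event, $a$ can be recovered within $\delta$ from $a'$, the coins, the channel outputs, and the index of the answering worker. An $r$-round protocol must therefore satisfy
$$0.49\,m\log25-\log2\le\frac r2\log(1+j^2/\kappa^2)+\log(N+1).$$
The dimension hypothesis makes $m$ a large multiple of $\log(N+1)$, so
$$\tau_m^\circ(50N\delta/j,0,\delta)\ge\frac{cm}{\log(1+j^2/\kappa^2)}\ge2.$$
Apply (3) with $j=\lfloor N/2\rfloor$ and with $j=1$. These give $T^*_{\rm loc}=\tilde\Omega(Kd)$ and $T^*_{\rm loc}=\tilde\Omega(Kd\kappa^2/N)$, respectively. ∎
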